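# From Data to Solutions: A Liouville Theorem for the Operators in Closed-Form Solutions of PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic solvers for partial differential equations (PDEs) need to know which operators a solution may contain. Bhatnagar, Liang, Patel and Yang asked how these operators are related to those in the source term and boundary data. We prove such a relation for linear equations $P(\partial)u=f$ with constant coefficients, in every dimension and for arbitrarily nested formulas. To each elementary function we attach a set of *phases*, which accounts for its transcendental operators apart from one outer layer of logarithms. Every phase of $u$ is a phase of $f$ or an exact solution of the eikonal equation $P(\nabla h)=0$. If data on a connected algebraic hypersurface determine the solution, and its formula is nonsingular, then every phase extends a boundary phase of the data. In particular, for Poisson's equation, algebraic data force such a solution to be a polynomial in logarithms of algebraic functions. For the operator library of the finite expression method we also treat domains with corners, and show that Poisson's equation never increases nesting depth. The main tool is reduction of the formula modulo primes.

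## 1. Introduction

A boundary value problem
$$
Du=f\quad\text{in }\Omega\subseteq\mathbb R^d,\qquad Bu=g\quad\text{on }\partial\Omega \tag{1.1}
$$
is usually specified by formulas for $f$ and $g$. Symbolic solvers such as the finite expression method (FEX) [13] search for a formula for $u$, at a cost that grows quickly with the operator library. Bhatnagar, Liang, Patel and Yang [6] therefore asked: *if (1.1) has a closed-form solution, what do the operators of $f$ and $g$ tell us about the operators of $u$?*

They found that a fine-tuned language model predicts these operators well. For Poisson's equation they also gave an approximation of $u$ built from the operators of $f$, $g$ and the distance to the boundary. An approximation places no restriction on the exact formula, and the question remained open.

The simplest guess, that $u$ reuses the operators of the data, is false. On the triangle $0<x_2<x_1<\pi$, the harmonic function
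$$
u=\sinh x_1\sin x_2-\sinh x_2\sin x_1 \tag{1.2}
$$
vanishes on two sides and is a multiple of $\sin x_2$ on the third. Its real exponentials appear nowhere in the data.

For the equation $u'=f$, the question is answered by Liouville's theorem on integration in finite terms. PDEs add two difficulties. The equation alone allows arbitrarily complicated formulas, since $F(x_1+ix_2)$ is harmonic for every analytic $F$. Also, restriction to the boundary can erase operators, as it does for $\exp((1-|x|^2)v(x))$ on the unit sphere.

We treat all operators $D=P(\partial)$ with $P\in\mathbb C[\xi_1,\dots,\xi_d]$. These include the Poisson, Helmholtz, heat, wave and linear transport equations. Our contributions are as follows.

1. **An exact eikonal equation.** We define the phases of an elementary function, independently of how its formula is written. Every phase of $u$ that is not a phase of $f$ satisfies $P(\nabla h)=0$ identically, where $P$ is the full symbol (Theorem 3.3).

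2. **A Liouville theorem for boundary value problems.** A function can be rebuilt from linear combinations of its phases, their exponentials, algebraic operations, and logarithms that enter polynomially (Theorem 3.5). When conditions on one connected algebraic hypersurface ensure uniqueness, every phase of a nonsingular closed-form solution extends a boundary phase of $f$ or $g$ (Theorem 3.6).

3. **Operator rules for FEX.** For formulas built from $+,-,\times,\exp,\sin,\cos$, we allow any finite number of algebraic boundary faces. Every exponent of $u$ is linked to the data by a chain of reflections (Theorem 4.3). For Poisson's equation, nesting depth never increases. If the boundary is smooth and connected, neither $\exp$ nor $\{\sin,\cos\}$ is needed in $u$ unless it is needed in the data (Corollary 4.4).

### 1.1. Related work

The theory of solvability in finite terms is well developed for integrals and linear ordinary differential equations [9, 15, 16, 17]. It relies on finite-dimensional solution spaces. We borrow Liouville's device of varying a constant in each exponential and logarithm. We also use the differential forms of Ax [3] and Rosenlicht [17], and §2.1 is a version of Risch's structure theorem [15].

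For PDEs with constant coefficients, solutions $q(x)e^{\xi\cdot x}$ with polynomial $q$ are classical; see [2]. Rational and algebraic solutions of planar Dirichlet problems are studied in [4]. Borgard and Miller showed that harmonic functions built from polynomials and the real exponential are polynomials; see the account in [18]. Beloshapka [5] determines when all solutions of a system are superpositions of functions of fewer variables. Exactness of stationary phase is studied in [10], and learned symbolic solvers in [6, 13, 14]. We know of no earlier theorem relating general elementary solutions to their boundary data.

Our arithmetic argument comes from the theory of $p$-curvature and $p$-supports [7, 11, 12]. Kontsevich [12, §2.5] computes the $p$-supports of $e^h$, for polynomial $h$, and of $x^\alpha$, using Chebotarev's theorem for the latter. For a homogeneous solution $qe^h$ with polynomial $q$ and $h$, Theorem 3.3 follows from his computation. General elementary functions, such as $e^{e^x}$ and $\tan x$, are not holonomic. Our new step is to express their $p$-curvature through Liouville's variation of constants, in (3.1).

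## 2. Phases of an Expression

Functions are complex-valued. An analytic function on a ball in $\mathbb C^d$ is *elementary* if it is obtained from constants and coordinates by finitely many algebraic operations, exponentials and logarithms. We may pass to a smaller ball at any time. Trigonometric functions, their inverses, radicals and arbitrary powers are included.

We use two classical results.

**Ax's theorem** [3, Theorem 3]. If $a_1,\dots,a_n$ are analytic and $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(a,e^a)$ has transcendence degree at least $n+r$ over $\mathbb C$, where $r=\operatorname{rank}(\partial_i a_j)$. Adjoining $d-r$ coordinates that complete the rank gives
$$
\operatorname{trdeg}_{\mathbb C(x)}\mathbb C(x,a_1,\dots,a_n,e^{a_1},\dots,e^{a_n})\ge n. \tag{2.1}
$$

**Liouville's theorem** [17, Theorem 3]. Let $\Bbbk\supseteq\mathbb C(x)$ be a field of meromorphic functions stable under all $\partial_i$. If $w$ is elementary and all $\partial_iw\in\Bbbk$, then $w=v_0+\sum_i\alpha_i\log v_i$, with $v_i\in\Bbbk$ and $\alpha_i\in\mathbb C$.

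### 2.1. Towers and Bias Derivations

Given analytic functions $a_1,\dots,a_n$, write $b_j=e^{a_j}$. Let $L_j$ be the field of meromorphic functions algebraic over $\mathbb C(x,a_i,b_i:i\le j)$. We call the list a **tower** if it is $\mathbb Q$-linearly independent modulo constants and, for each $j$, either $a_j$ or $b_j$ lies in $L_{j-1}$. Put $L=L_n$, and let $\Lambda$ be the $\mathbb Q$-span of the $a_j$ modulo constants.

By (2.1), exactly one member $t_j$ of $\{a_j,b_j\}$ is transcendental over $L_{j-1}$, and $(x,t)$ is a transcendence basis of $L$. The same inequality shows that
$$
a\in\Lambda\iff a\in L\text{ and }e^a\in L. \tag{2.2}
$$
Any tower can be extended so that its field contains a given elementary function. Indeed, run through the exponential and logarithmic nodes of a formula. Each gives a pair $(a,e^a)$, and we append $a$ unless it already lies in $\Lambda$.

The Kähler differentials
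$$
dx_i,\qquad \omega_j=\frac{db_j}{b_j}-da_j
$$
form a basis of the differentials of $L$ over $\mathbb C$, because they are triangular in $(dx,dt)$. The dual basis consists of the $\partial_i$ and further derivations $\delta_1,\dots,\delta_n$. All these derivations commute, since the forms are closed. One can think of $\delta_j$ as differentiation with respect to an additive bias at the $j$th transcendental node.

For a linear functional $\ell:\Lambda\to\mathbb Q$, put $\delta_\ell=\sum_j\ell(a_j)\delta_j$. Then
$$
\delta_\ell x_i=0,\qquad \delta_\ell e^a=(\delta_\ell a+\ell(a))e^a\quad(a\in\Lambda). \tag{2.3}
$$
These rules determine $\delta_\ell$ node by node. Thus $\delta_\ell$ on a larger tower field restricts to $\delta_{\ell|_\Lambda}$ on $L$.

### 2.2. Spectrum and Phases

For $u\in L$, define
$$
\operatorname{Ann}(u)=\{Q\in\mathbb Q[\lambda_1,\dots,\lambda_n]:Q(\delta)u=0\}.
$$
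The **spectrum** $\Sigma(u)$ is the zero set of this ideal in $\mathbb C^n=\mathbb C\otimes_{\mathbb Q}\Lambda$. The **phases** of $u$ are the functions
$$
h_\lambda=\sum_j\lambda_ja_j,\qquad\lambda\in\Sigma(u),
$$
taken modulo constants. Enlarging the tower field does not change the spectrum, and any two tower fields lie in a third. Hence the phases depend only on $u$.

| Function | Phases |
|---|---|
| nonzero algebraic function, or $\log x_1$ | $0$ |
| $qe^h$, with $q\ne0$ and $h$ algebraic | $h$ |
| $\sin(x_1x_2)$ | $\pm ix_1x_2$ |
| $1/(1+e^{x_1})$ | $\mathbb Cx_1$ |
| $\exp(e^{x_1})$ | $e^{x_1}+\mathbb Cx_1$ |

In any formula for $u$, each phase is a linear combination of the arguments of exponential nodes and the values of logarithmic nodes.

By the Nullstellensatz, a rational polynomial vanishing on $\Sigma(u)$ has a power in $\operatorname{Ann}(u)$. In particular, $\Sigma(u)$ is empty only for $u=0$. We also recall that an algebraic subset or linear subspace of $\mathbb C^n$ stable under $\operatorname{Aut}(\mathbb C)$ is defined over $\mathbb Q$.

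## 3. A Liouville Theorem for Constant-Coefficient Equations

In this section we determine which phases the equation can create, recover a formula from its phases, and then bring in the boundary conditions.

### 3.1. The Exact Eikonal Equation

**Lemma 3.1.** *Let $R$ be a finitely generated $\mathbb Z$-algebra that is a domain of characteristic zero. Let $\varphi_1,\dots,\varphi_m\in R$ be linearly independent over $\mathbb Q$. If $w_1,\dots,w_m\in R$ satisfy $\sum_k\varphi_k^pw_k\in pR$ for every prime $p$, then all $w_k$ vanish.*

*Proof.* Let $W$ be the $\mathbb Q$-span of the $\varphi_k$ and $w_k$. We first construct a homomorphism $\psi:R\otimes\mathbb Q\to\overline{\mathbb Q}$ that is injective on $W$.

By Noether normalization, $R\otimes\mathbb Q$ is finite over a polynomial ring $\mathbb Q[z_1,\dots,z_e]$. The field norm of a nonzero $v\in W$ is a nonzero polynomial in $z$, divisible by $v$ in $R\otimes\mathbb Q$. The norm is a polynomial map on the finite-dimensional space $W$, so these polynomials have degree at most some $N$. Choose algebraic numbers $\zeta_1,\dots,\zeta_e$, each of degree greater than $N$ over the field generated by its predecessors. None of the norms vanishes at $\zeta$. Any extension of $z\mapsto\zeta$ to the integral extension $R\otimes\mathbb Q$ is a suitable $\psi$.

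The ring $\psi(R)$ lies in the ring of integers of a Galois number field, with one integer inverted. By Chebotarev's theorem, each automorphism $\sigma$ of this field is the Frobenius element of infinitely many prime ideals. The number
$$
\sum_k\sigma(\psi\varphi_k)\,\psi w_k
$$
vanishes modulo almost all of those ideals, so it is zero. Since the $\psi\varphi_k$ are independent over $\mathbb Q$, the matrix $(\sigma\psi\varphi_k)_{\sigma,k}$ has rank $m$. Therefore $\psi w_k=0$, and $w_k=0$. ∎

**Lemma 3.2.** *Let $X$ be either $(\partial_1,\dots,\partial_d)$ or $(\delta_1,\dots,\delta_n)$. Suppose that $w\in L$ and $G(X)w=0$, where $G$ is a polynomial with complex coefficients. Then*
$$
G\Big(\sum_j\lambda_j\frac{Xb_j}{b_j}\Big)=0\qquad\text{for every }\lambda\in\Sigma(w).
$$

*Proof.* We begin by choosing a ring that can be reduced modulo primes. The field $L'=\mathbb C(x,a,b,w)$ is finite over $\mathbb C(x,t)$. It is stable under all $\partial_i$ and $\delta_j$, because $(dx,\omega)$ is also a basis of its differentials. Let $\theta$ be a primitive element, with minimal polynomial $H$.

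Every finite subset of $L'$ lies in a ring
$$
R=\mathbb Z[\gamma,x,t,1/q,\theta],
$$
where $\gamma$ is a finite list of constants and $0\ne q\in\mathbb Z[\gamma,x,t]$. Choose these so that $H$ has coefficients in $\mathbb Z[\gamma,x,t,1/q]$ and $R$ contains:

- $w$, the coefficients of $G$, all $a_j$ and $b_j^{\pm1}$, and $1/H'(\theta)$;
- the images of $t_1,\dots,t_n,\theta$ under all $\partial_i$ and $\delta_j$;
- the reciprocal of the determinant expressing $(dx,\omega)$ in terms of $(dx,dt)$.

Then $R$ is stable under these derivations. Its module of differentials over $\mathbb Z[\gamma]$ is generated by $(dx,dt)$, and hence by $(dx,\omega)$. A $\mathbb Z[\gamma]$-linear derivation of $R/pR$ is therefore determined by its pairings with the $dx_i$ and $\omega_j$.

Let $Y$ be a component of $X$. On $R/pR$, the operator $Y^p$ is such a derivation, and $Y^px_i=0$. Apply Jacobson's identity $(Y+\varphi)^p=Y^p+\varphi^p+Y^{p-1}(\varphi)$ to the element $1$, with $\varphi=Yb_j/b_j$. This gives
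$$
\frac{Y^pb_j}{b_j}=\Big(\frac{Yb_j}{b_j}\Big)^p+Y^{p-1}\Big(\frac{Yb_j}{b_j}\Big).
$$
Since $Yb_j/b_j-Ya_j$ is $0$ or $1$, the last term equals $Y^pa_j$. Thus $\omega_j(Y^p)=(Yb_j/b_j)^p$, and
$$
Y^p=\sum_j\Big(\frac{Yb_j}{b_j}\Big)^p\delta_j\qquad\text{on }R/pR. \tag{3.1}
$$

Now regard the $\lambda_j$ as indeterminates and write
$$
G\Big(\sum_j\lambda_j\frac{Xb_j}{b_j}\Big)=\sum_k\varphi_kQ_k(\lambda),\qquad Q_k\in\mathbb Z[\lambda], \tag{3.2}
$$
where the $\varphi_k\in R$ form a basis of the additive group generated by the coefficients on the left. On $R/pR$, multiplication by a $p$th power commutes with every derivation. Applying Frobenius to the coefficients in (3.2) and using (3.1), we obtain
$$
G(X)^p=\sum_k\varphi_k^p\,Q_k(\delta)\qquad\text{on }R/pR.
$$
The left side kills $w$. Lemma 3.1 gives $Q_k(\delta)w=0$ in characteristic zero. Each $Q_k$ therefore vanishes on $\Sigma(w)$, and (3.2) completes the proof. ∎

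**Theorem 3.3.** *Let $u$ be elementary and $P(\partial)u=f$. Every phase $h$ of $u$ is a phase of $f$ or satisfies*
$$
P(\nabla h)=0. \tag{3.3}
$$

*Proof.* Let $\lambda\in\Sigma(u)\setminus\Sigma(f)$. Choose $Q\in\operatorname{Ann}(f)$ with $Q(\lambda)\ne0$, and put $w=Q(\delta)u$. Then $P(\partial)w=0$. If $Q'\in\operatorname{Ann}(w)$, then $Q'Q\in\operatorname{Ann}(u)$, so $Q'(\lambda)=0$. Hence $\lambda\in\Sigma(w)$. Apply Lemma 3.2 with $X=\nabla$, noting that $\nabla b_j/b_j=\nabla a_j$. ∎

In geometric optics, the eikonal equation holds to leading order in a large parameter. For a closed-form solution it holds exactly, with no parameter present.

### 3.2. Recovering Operators from Phases

Fix a subspace $E\subseteq\Lambda$. Let $a_1,\dots,a_r$ be a tower in $E$ that cannot be extended within $E$, and let $\Bbbk=L_r$ be its field. Maximality means that
$$
\text{if }a\in E\text{ and one of }a,e^a\text{ lies in }\Bbbk,\text{ then both do.} \tag{3.4}
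$$
Call an elementary function *invariant* if it is killed by every $\delta_\ell$ with $\ell(E)=0$. This does not depend on the ambient tower. By (2.3) and induction, all elements of $\Bbbk$ are invariant.

**Lemma 3.4.** *Every invariant function lies in $\Bbbk$.*

*Proof.* Otherwise, extend $a_1,\dots,a_r$ to a tower whose span contains $E$ and whose field contains a counterexample. Let $j$ be least such that $L_j$ contains an invariant $v\notin\Bbbk$, and write $t=t_j$.

The minimal polynomial of $v$ over $L_{j-1}(t)$ has invariant coefficients, and they do not all lie in $L_{j-1}$. So there is an invariant $q_1/q_2\notin L_{j-1}$, with $q_1,q_2\in L_{j-1}[t]$ coprime and $q_2$ monic. The derivations preserve $L_{j-1}[t]$ and do not raise degrees. Coprimality therefore gives
$$
\delta_\ell q_1/q_1=\delta_\ell q_2/q_2\in L_{j-1}\qquad\text{whenever }\ell(E)=0. \tag{3.5}
$$

**Logarithmic step.** Suppose $t=a_j$. Then $\delta_\ell t\in L_{j-1}$, so the common value in (3.5) is zero because $q_2$ is monic. We obtain an invariant polynomial $c_st^s+c_{s-1}t^{s-1}+\cdots$ of degree $s\ge1$. Comparing its two leading coefficients shows that $w=t+c_{s-1}/(sc_s)$ is invariant.

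The derivatives $\partial_iw$ are invariants in $L_{j-1}$, so they lie in $\Bbbk$. Liouville's theorem gives $w=v_0+\sum\alpha_i\log v_i$, where $v_i\in\Bbbk$ and we may take the $\alpha_i$ independent over $\mathbb Q$. Enlarge the tower to contain these logarithms. For $\ell(E)=0$, (2.3) gives
$$
0=\delta_\ell w=-\sum_i\alpha_i\,\ell(\log v_i).
$$
Since $\ell$ takes rational values, every $\ell(\log v_i)$ vanishes. Thus $\log v_i\in E$, and (3.4) gives $w\in\Bbbk$. This contradicts the transcendence of $t$.

**Exponential step.** Suppose $t=b_j$. Then $\delta_\ell t/t\in L_{j-1}$, so every monomial of $q_1$ and $q_2$ has the logarithmic derivative (3.5). Two of them have different degrees. Their quotient is an invariant $w=ct^s$, with $s\ne0$ and $0\ne c\in L_{j-1}$.

As before, $\partial_iw/w\in\Bbbk$. Applying Liouville's theorem to $\log w$ and separating the rational parts of the coefficients, we get
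$$
w=v_*e^h,\qquad h=v_0+\sum_i\alpha_i\log v_i,
$$
with $v_*,v_i\in\Bbbk$ and $1,\alpha_1,\alpha_2,\dots$ independent over $\mathbb Q$. In an enlarged tower, invariance of $e^h$ reads
$$
0=\ell(h)-\sum_i\alpha_i\,\ell(\log v_i).
$$
Hence $h$ and all $\log v_i$ lie in $E$. By (3.4), first $h\in\Bbbk$ and then $e^h\in\Bbbk$. Again $w\in\Bbbk$, a contradiction. ∎

**Theorem 3.5.** *For every elementary $u$ there is a tower $a_1,\dots,a_r$, consisting of complex linear combinations of phases of $u$, such that on some ball*
$$
u=\sum_\beta c_\beta(\log v_1)^{\beta_1}\cdots(\log v_m)^{\beta_m}. \tag{3.6}
$$
*The sum is finite, the $\beta_i$ are nonnegative integers, and all $c_\beta$ and $v_i$ are algebraic over $\mathbb C(x,a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$.*

*Proof.* The linear span of $\Sigma(u)$ is stable under $\operatorname{Aut}(\mathbb C)$, so it equals $\mathbb C\otimes E$ for some $E\subseteq\Lambda$. Every element of $E$ is then a linear combination of phases. Choose $a_1,\dots,a_r$ and $\Bbbk$ as above.

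Let $\epsilon_1,\dots,\epsilon_s$ be the derivations $\delta_\ell$ for a basis of the functionals vanishing on $E$. Let $N_e\subseteq L$ consist of the functions killed by all products of $e+1$ of them. By the Nullstellensatz, $u\in N_e$ for some $e$. By Lemma 3.4, $N_0=\Bbbk$. For $v\in N_e$, define
$$
\sigma_e(v)=\frac1{e!}\Big(\sum_iT_i\epsilon_i\Big)^ev\in\Bbbk[T_1,\dots,T_s].
$$
This map is $\Bbbk$-linear, with kernel $N_{e-1}$. Moreover,
$$
\sigma_{e+e'}(vv')=\sigma_e(v)\sigma_{e'}(v'),\qquad \partial_{T_i}\sigma_e(v)=\sigma_{e-1}(\epsilon_iv).
$$

The space $U=\sigma_1(N_1)$ of linear forms is stable under the $\partial_i$, acting on coefficients. Its reduced echelon basis has constant coefficients, because the derivative of a basis vector lies in $U$ and vanishes in all pivot positions. Write this basis as $\sigma_1(w_1),\dots,\sigma_1(w_{s'})$. All $\partial_iw_j$ are then invariant and lie in $\Bbbk$. By Liouville's theorem, each $w_j$ has the form (3.6).

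Now let $v\in N_e$ with $e\ge1$. All $T$-derivatives of order $e-1$ of $\sigma_e(v)$ lie in $U$. Consequently every directional derivative in $T$ that kills $U$ also kills $\sigma_e(v)$, so $\sigma_e(v)$ is a polynomial in the $\sigma_1(w_j)$. Subtracting the same polynomial in the $w_j$ from $v$ leaves an element of $N_{e-1}$. Induction gives $u\in\Bbbk[w_1,\dots,w_{s'}]$. ∎

### 3.3. Boundary Conditions

**Regular formulas.** Let $K\subseteq\mathbb R^d$ be connected. A function is *regular on $K$* if it is the last of a finite list of functions, called nodes, all analytic near $K$. Each node must be one of the following:

- a constant or a coordinate;
- a sum or product of earlier nodes;
- an exponential or logarithm of an earlier node;
- a root, simple at every point of $K$, of a polynomial whose coefficients are earlier nodes.

For a real expression tree, it suffices that denominators do not vanish on $K$ and that the arguments of logarithms and radicals are positive there.

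**Faces.** A *face* is a connected analytic hypersurface $S$ contained in a real algebraic hypersurface. A boundary operator $B$ on $S$ is a finite list of linear differential operators whose coefficients are analytic algebraic functions on $S$. This includes Dirichlet, Neumann and Cauchy conditions, and Robin conditions with an algebraic coefficient. Near a generic point, $S$ is parametrized by $d-1$ of the coordinates. We define phases on $S$ in those coordinates.

**Boundary phases.** The *boundary phases* of $(f,g)$ are the phases of the components of $g$, together with the traces on $S$ of phases of $f$ and their limits. Limits are taken in the finite-dimensional space that these traces span modulo constants.

**Theorem 3.6.** *Let $S\subseteq K$ be a face. Assume that $v=0$ is the only function analytic near $K$ with $P(\partial)v=0$ and $Bv=0$ on $S$. Let $u$ be regular on $K$, with $P(\partial)u=f$ and $Bu=g$. Then every phase $h$ of $u$ is analytic near $K$, and:*

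1. *$h$ is a phase of $f$, or $P(\nabla h)=0$;*
2. *$h|_S$ is a boundary phase of $(f,g)$.*

*Moreover, $u$ is recovered from these phases by (3.6).*

*Proof.* Add to the nodes the reciprocals of the arguments of logarithms. For each simple root $\theta$ of a polynomial $H$, also add $1/H'(\theta)$. Let $A$ be the $\mathbb C[x]$-algebra generated by all nodes, and build a tower from them. The ring $A$ contains the $a_j$, consists of functions analytic near $K$, and is stable under all $\partial_i$ and $\delta_\ell$. By Theorems 3.3 and 3.5, only the second assertion remains.

Near a generic point of $S$, choose a tower whose field contains the traces of all nodes. Denote its space by $\Lambda_S$ and its derivations by $\delta^S$. By (2.2), restriction defines a $\mathbb Q$-linear map $\rho:\Lambda\to\Lambda_S$. For each $\ell:\Lambda_S\to\mathbb Q$,
$$
(\delta_{\ell\circ\rho}v)|_S=\delta_\ell^S(v|_S)\qquad(v\in A). \tag{3.7}
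$$
This follows by induction over the nodes. Both sides vanish on coordinates because $S$ is algebraic. The identity passes to exponentials and logarithms by (2.3), and to simple roots by implicit differentiation.

Let $Z$ be the union of the spectra of the components of $g$ and the Zariski closure of $\rho\Sigma(f)$. This set is defined over $\mathbb Q$. Since $\rho\Sigma(f)$ is constructible, its Zariski and Euclidean closures agree. It therefore suffices to prove $\rho\Sigma(u)\subseteq Z$.

Let $Q$ be a rational polynomial vanishing on $Z$. After replacing it by a power, we have $Q(\delta^S)g=0$ and $(Q\circ\rho)(\delta)f=0$. The function $v=(Q\circ\rho)(\delta)u$ lies in $A$ and satisfies $P(\partial)v=0$. By (3.7), $Bv=Q(\delta^S)g=0$ on an open part of $S$, and hence on all of $S$. Uniqueness gives $v=0$. Thus $Q$ vanishes on $\rho\Sigma(u)$, as required. ∎

With $K=S$, the theorem covers noncharacteristic Cauchy problems and the initial value problem for the heat equation. With $K=\overline\Omega$, it covers uniquely solvable elliptic problems whose boundary is a single face.

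If the homogeneous problem has only constant solutions, as for the Neumann problem, one adds $0$ to the boundary phases. In the proof, $Q(0)=0$ and $v$ is constant, so $(Q\circ\rho)^2$ annihilates $u$.

### 3.4. Consequences for Poisson Equations

Call $h$ *isotropic* if $\nabla h\cdot\nabla h=0$, where the product is complex bilinear. The next facts are essentially known; compare [1, 8].

**Lemma 3.7.**

1. *Let $P$ be homogeneous, with $P(\nu)\not\equiv0$ for the normal $\nu$ of $S$. An analytic solution of $P(\nabla h)=0$ that is constant on $S$ is constant.*
2. *An entire isotropic function is harmonic.*
3. *If $h$ is analytic, isotropic and nonconstant on a connected analytic Riemannian manifold, then $\operatorname{Re}h$ has no local extremum.*

*Proof.* (1) Otherwise, write locally $h=c+\phi^kv$, where $\phi$ defines $S$, $k\ge1$ and $v|_S\not\equiv0$. Homogeneity gives $P(kv\nabla\phi+\phi\nabla v)=0$, which fails on $S$.

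(2) Differentiation gives $(\nabla^2h)\nabla h=0$. The flow of $\nabla h$ is therefore $x\mapsto x+s\nabla h(x)$, defined and invertible for all $s\in\mathbb C$. The polynomial $s\mapsto\det(I+s\nabla^2h(x))$ has no zeros. It is constant, so its linear coefficient $\Delta h(x)$ vanishes.

(3) In coordinates orthonormal at a given point, the first nonconstant Taylor term $h_*$ is isotropic, and hence harmonic. Its real part is nonzero, since a purely imaginary isotropic function is constant. Thus $\operatorname{Re}h_*$ takes both signs. ∎

**Corollary 3.8.** *In Theorem 3.6, suppose that $P$ is homogeneous, $P(\nu)\not\equiv0$ on $S$, and $f,g$ are algebraic. Then, on some ball, $u$ is a polynomial in logarithms of algebraic functions, with algebraic coefficients.*

*Proof.* The data have no nonzero phase. By Theorem 3.6 and Lemma 3.7(1), neither does $u$. Hence $r=0$ in Theorem 3.5. ∎

**Corollary 3.9.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain whose boundary is a single face. Let $u$ be regular on $\overline\Omega$, with $-\Delta u=f$ and $u|_{\partial\Omega}=g$. Every phase of $u$ is a phase of $f$ or an isotropic analytic extension to $\overline\Omega$ of a boundary phase. A boundary phase has at most two such extensions. It has none if it is nonconstant and a complex multiple of a real function.*

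*Proof.* The first assertion is Theorem 3.6. A constant has only the constant extension, by Lemma 3.7(1).

Let $h$ be an isotropic extension of a nonconstant $h_0$. Since $S=\partial\Omega$ is compact, Lemma 3.7(3) gives $\nabla_Sh_0\cdot\nabla_Sh_0\not\equiv0$. Near a generic point, the equation $(\partial_\nu h)^2=-\nabla_Sh_0\cdot\nabla_Sh_0$ has two simple roots. Each determines at most one $h$, by Cauchy–Kovalevskaya uniqueness.

For the last assertion, rescale so that $\operatorname{Re}h_0=0$. Then $\operatorname{Re}h$ has an extremum in $\Omega$, contrary to Lemma 3.7(3). ∎

## 4. Operator Rules for the Finite Expression Method

The FEX library in [6] consists of $+,-,\times$, positive integer powers, $\exp$, $\sin$ and $\cos$. Its formulas are regular everywhere. In this section we allow several faces, and so cover boxes, polytopes and domains with holes.

### 4.1. Exponents and Blocks

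Put $\mathcal E_{-1}=\mathbb C$. For $k\ge0$, let $\mathcal E_k$ be the span of the functions $qe^h$ with $q\in\mathbb C[x]$ and $h\in\mathcal E_{k-1}$. Every FEX tree lies in $\mathcal E=\bigcup_k\mathcal E_k$. The **depth** of $w$ is the least $k$ with $w\in\mathcal E_k$. For nonconstant $w$, it is the number of nested transcendental operators needed to write $w$.

**Lemma 4.1.** *Let $S$ be a ball or a face. If $h_1,\dots,h_m\in\mathcal E$ have distinct traces on $S$ modulo constants, then the $e^{h_i}|_S$ are linearly independent over the algebraic functions on $S$.*

*Proof.* Take the traces of the $h_i$ and of all arguments of exponentials in their formulas. Let $a_1,\dots,a_n$ be a basis of their $\mathbb Q$-span modulo constants, and let $y$ be coordinates on $S$. Each $a_j$ is algebraic over $\mathbb C(y,e^{a_1},\dots,e^{a_n})$. By (2.1), the $e^{a_j}$ are algebraically independent over $\mathbb C(y)$. Up to constants, the $e^{h_i}|_S$ are distinct monomials in them with rational exponents. ∎

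Thus $w=\sum q_he^h\in\mathcal E$ has a well-defined finite set of **exponents** $h\in\mathcal E/\mathbb C$. Likewise, $Bw$ has well-defined exponents on a face.

Call a $\mathbb Q$-subspace $W\subseteq\mathcal E/\mathbb C$ *closed* if it contains the exponents of its elements. Let $R(W)$ be the ring of functions whose exponents lie in $W$. If $W\subsetneq W'$ are closed, any element of least depth in $W'\setminus W$ lies in $R(W)$. Hence every finite-dimensional closed space has a basis $a_1,\dots,a_n$ such that
$$
W_j=\operatorname{span}_{\mathbb Q}(a_1,\dots,a_j)\text{ is closed},\qquad a_j\in R(W_{j-1}). \tag{4.1}
$$
The flag can be chosen to pass through any given closed subspace. Such a basis is a tower. The ring $R(W_j)$ consists of Laurent polynomials over $\mathbb C[x]$, with rational exponents, in the independent variables $b_1,\dots,b_j$. By induction it is stable under all $\partial_i$ and $\delta_\ell$.

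Let $I(h)$ be the smallest closed space containing the exponents of $h$. It is finite-dimensional, and for nonconstant $h$ its elements have smaller depth than $h$. The **block** of $h$ is $h+I(h)$. All its elements have the same depth, and a polynomial forms a block by itself.

The blocks partition $\mathcal E/\mathbb C$. Indeed, if $a\in I(h)$, then $I(h+a)\subseteq I(h)$. If this inclusion were strict, a flag (4.1) of $I(h)$ through $I(h+a)$ would give $a,h+a\in R(W_{n-1})$. This would contradict the minimality of $I(h)$.

Consequently $\mathcal E$ is the direct sum, over blocks, of the spaces $R(I(h))e^h$. Each summand is stable under all $\partial_i$ and $\delta_\ell$. The *blocks of $w$* are those in which $w$ has a nonzero component.

**Proposition 4.2.** *If $0\ne w\in R(I(h))e^h$, then $\Sigma(w)=h+\mathbb C\otimes I(h)$. In particular, if $P(\partial)w=0$, every element of the block of $h$ satisfies (3.3).*

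*Proof.* The case of constant $h$ is clear. Otherwise, take a basis (4.1) of $I(h)$ and append $a_{n+1}=h$. Since $\delta_{n+1}w=w$, the nonempty set $V=\Sigma(w)$ lies in $h+\mathbb C\otimes I(h)$.

The vectors $\tau$ with $V+\mathbb C\tau=V$ form a subspace stable under $\operatorname{Aut}(\mathbb C)$. Write it as $\mathbb C\otimes E$, with $E\subseteq I(h)$. We must show that $E=I(h)$.

Suppose not. Let $W$ be a maximal closed subspace of $E$, and choose the flag to pass through $W$. For $a\in E\setminus W$, the monomial $e^a$ is transcendental over $R(W)$. So is $a$, since otherwise $a\in R(W)$ and $W+\mathbb Qa$ would be closed. The basis of $W$ is therefore a maximal tower in $E$.

Consider the unitriangular matrix
$$
M=(\delta_ib_j/b_j)_{i,j\le n+1}=\mathrm{Id}+(\delta_ia_j)_{i,j\le n+1}.
$$
Its entries lie in $R(W_n)$, and its first $n$ columns lie in $R(W_{n-1})$. Lemma 3.2 with $X=\delta$ gives $Q(M\lambda)=0$ for all $Q\in\operatorname{Ann}(w)$ and $\lambda\in V$. Hence $\chi(M)V\subseteq V$ for every $\mathbb C$-algebra homomorphism $\chi:R(W_n)\to\mathbb C$. Equality holds, because $\chi(M)$ is invertible and descending chains of algebraic sets stabilize.

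Let $\chi$ and $\chi'$ agree on $R(W_{n-1})$. Since $\lambda_{n+1}=1$ on $V$,
$$
\chi(M)\lambda-\chi'(M)\lambda=\tau:=\big(\chi(\delta_ih)-\chi'(\delta_ih)\big)_i\qquad(\lambda\in V).
$$
Thus $V+\tau=V$. Taking the Zariski closure of $V+\mathbb Z\tau$ gives $\tau\in\mathbb C\otimes E$. If $\ell(E)=0$, it follows that $\chi(\delta_\ell h)=\chi'(\delta_\ell h)$ for all such pairs. In other words, $\delta_\ell h$ does not involve $b_n$.

The derivations preserve the grading by powers of $b_n$. By minimality of $I(h)$, the function $h$ has a nonzero homogeneous component $v$ of nonzero degree. We have shown that $\delta_\ell v=0$ whenever $\ell(E)=0$. Lemma 3.4 makes $v$ algebraic over $R(W)\subseteq R(W_{n-1})$, which is impossible.

This proves the formula for $\Sigma(w)$. The last assertion follows from Theorem 3.3. ∎

### 4.2. Domains with Several Faces

Let $S_1,\dots,S_m$ be faces with boundary operators $B_1,\dots,B_m$. Suppose that $u\in\mathcal E$ satisfies
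$$
P(\partial)u=f,\qquad B_iu=g_i\text{ on }S_i\quad(1\le i\le m). \tag{4.2}
$$
Two blocks *meet* on a face if they contain elements with the same trace there, modulo constants. A block is *visible* if it is a block of $f$, or if it contains an element whose trace on some $S_i$ is an exponent of $g_i$.

**Theorem 4.3.** *Assume that the homogeneous version of (4.2) has no nonzero solution in $\mathcal E$. Then:*

1. *every block of $u$ is a block of $f$ or consists of solutions of $P(\nabla h)=0$;*
2. *every block of $u$ is joined to a visible block by a finite chain of blocks of $u$, in which consecutive blocks meet on a face.*

*Proof.* The component of $u$ in a block absent from $f$ is killed by $P(\partial)$. Proposition 4.2 gives (1).

Join two blocks of $u$ when they meet on a face. Suppose a connected component of this graph has no visible block, and let $v\ne0$ be the corresponding part of $u$. Then $P(\partial)v=0$. On $S_i$, the functions $B_iv$ and $B_i(u-v)$ have no common exponent. By Lemma 4.1, any exponent of $B_iv$ would be an exponent of $g_i$. Hence $B_iv=0$ for every $i$, contradicting uniqueness. ∎

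For the Neumann problem, the same proof applies if the block $\{0\}$ is declared visible.

For the Laplacian on a polytope, the chains are made of mirror reflections. Two entire isotropic functions that agree on a hyperplane are harmonic, and their normal derivatives agree up to sign. They are therefore equal or mirror images.

We say that the data have *depth at most $k$* if $f\in\mathcal E_k$ and every exponent of each $g_i$ is the trace of an element of $\mathcal E_{k-1}$. This holds when $f$ and the $g_i$ are given by FEX trees with at most $k$ nested transcendental operators.

**Corollary 4.4.** *In Theorem 4.3, let $P(\partial)=-\Delta$.*

1. *If the data have depth at most $k\ge0$, then $u\in\mathcal E_k$.*
2. *Suppose that there is one face, which is the boundary of a bounded domain, and that $u$ is real. If $f$ and $g$ are given by real FEX trees without $\exp$, then so is $u$. If they are given by real FEX trees without $\sin$ and $\cos$, then so is $u$.*

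*Proof.* We first show, for every face $S$ and every $k\ge-1$, that
$$
h\in\mathcal E\text{ isotropic},\quad h|_S\in\mathcal E_k|_S\quad\Longrightarrow\quad h\in\mathcal E_k. \tag{4.3}
$$
For $k=-1$, this is Lemma 3.7(1). Let $k\ge0$. By Lemma 3.7(2), $h$ is harmonic. Each of its block components is then harmonic, and its blocks consist of isotropic functions by Proposition 4.2.

Let $h^*$ be the sum of the components in blocks outside $\mathcal E_{k-1}$. By induction, no element of those blocks has its trace in $\mathcal E_{k-1}|_S$. Use Lemma 4.1 to grade the exponential sums on $S$, with algebraic coefficients, by the torsion-free group $\mathcal E|_S/\mathcal E_{k-1}|_S$.

The trace of $h$ and its tangential derivatives have degree zero. So does $(\partial_\nu h)^2=-\nabla_Sh\cdot\nabla_Sh$. Ordering the grading group and considering extreme terms shows that $\partial_\nu h$ has degree zero too. The Cauchy data of $h^*$ are exactly the parts of nonzero degree in those of $h$, so they vanish. Since $h^*$ is harmonic, $h^*=0$. This proves (4.3).

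Now follow a chain from Theorem 4.3, starting at its visible end. Blocks of $f$ lie in $\mathcal E_{k-1}$. Every other block is isotropic and, by induction along the chain, contains an element whose trace on some face comes from $\mathcal E_{k-1}$. By (4.3), that block also lies in $\mathcal E_{k-1}$. This proves (1).

For (2), let $\mathcal T$ be the ring of real trees in the restricted library. Put $\varepsilon=i$ if $\exp$ is excluded, and $\varepsilon=1$ if $\sin$ and $\cos$ are excluded. The exponents of an element of $\mathcal T$ lie in $\varepsilon\mathcal T$ modulo constants. Hence so do the blocks of $f$.

Suppose an isotropic $h\in\mathcal E$ has its trace in $\varepsilon\mathcal T|_S$ modulo constants. Then $\operatorname{Im}(h/\varepsilon)$ is harmonic and constant on the boundary, so it is constant. Isotropy forces $h$ to be constant. Following the chains, we find that every block of $u$ is $\{0\}$ or a block of $f$. Thus $u$ is a sum of terms $qe^{\varepsilon a}$ with $a\in\mathcal T$, and taking real parts gives $u\in\mathcal T$. ∎

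## 5. Examples

The first two examples apply the theorems. The others show why their conclusions take the form they do.

**Nonexistence of a formula.** Let $\Omega$ be any domain as in Corollary 3.9, and take $f=0$ with $g=e^{x_1}$ or $g=\sin x_1$. The boundary phases are $x_1$ or $\pm ix_1$, and none has an isotropic extension to $\overline\Omega$. Every nonzero elementary function has a phase. Hence no formula regular on $\overline\Omega$, of any size, solves either problem.

**The distance function.** Consider $\Delta+\kappa^2$, with $\kappa\ne0$ and algebraic data, under the hypotheses of Theorem 3.6. A nonzero phase is constant on $S$ and satisfies $\nabla h\cdot\nabla h=-\kappa^2$. Near $S$ it must be $\pm i\kappa$ times the signed distance to $S$. Both signs occur for $u=\sin(\kappa(|x|-1))/|x|$ in $\mathbb R^3$, whose Cauchy data on the unit sphere are $(0,\kappa)$.

**New logarithms.** In the plane, $u=\log^2|x|$ satisfies $\Delta u=2/|x|^2$, with zero Cauchy data on the unit circle. The logarithms in Corollary 3.8 are therefore needed, and they need not enter linearly.

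**Reflections.** In (1.2), the exponents $\pm x_1\pm ix_2$ are visible on the side $x_1=\pi$. The exponents $\pm x_2\pm ix_1$ are visible on no side, and they meet the others on the diagonal. Thus chains are needed in Theorem 4.3, and Corollary 4.4(2) fails for domains with corners.

**Depth in a larger library.** Near the origin of $\mathbb R^5$, put $z=x_1+ix_2$ and $s=x_1-ix_2+e^{x_4+ix_5}$. Direct differentiation shows that
$$
u=s^{-1/2}\exp(z+x_3^2/s)
$$
is harmonic. Its Cauchy data on $x_3=0$ are $(s^{-1/2}e^z,0)$, with no nested exponentials. The nesting in $u$ cannot be removed. Otherwise, (2.2) would express $z+x_3^2/s$ as a linear combination of algebraic functions and their logarithms, and its derivative $2x_3/s$ would be algebraic. So Corollary 4.4(1) fails once division and radicals are allowed.

**Variable coefficients.** The function $e^{-x^2/2}$ solves $u''+(1-x^2)u=0$, but its phase satisfies $(h')^2+1-x^2=1$. The exact eikonal equation can therefore fail for variable coefficients.

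## 6. Conclusions

For linear PDEs with constant coefficients, under the boundary hypotheses above, the transcendental operators of a closed-form solution have three sources. They are inherited from $f$, obtained from boundary phases through the eikonal equation, or belong to an outer polynomial layer of logarithms. For the FEX library, additional faces add only chains of reflections. These results prove, for this class of equations, a relation of the kind that [6] sought to learn from examples.

Our theorems give necessary conditions, and they do not decide in general whether a closed form exists. The boundary results do not cover formulas with singular intermediate nodes, such as $\sin(x_1)/x_1$ at $x_1=0$. Extending Theorem 4.3 from the FEX library to all regular elementary formulas also remains open.
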